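# On the regularization of curvature pairs in stochastic limited-memory BFGS methods: Sharp thresholds for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** To handle losses that are not strongly convex, stochastic limited-memory BFGS (LBFGS) methods add a small multiple of the step to each gradient difference. In the iteratively regularized scheme of Yousefian, Nedić, and Shanbhag, the stepsize, the Tikhonov parameter, and this shift decay like $k^{-a}$, $k^{-b}$, and $k^{-\delta b}$. Their almost sure guarantee requires $\delta b(n+m)<a-\frac12$, where $n$ is the dimension and $m<n$ is the memory. We determine how far this requirement can be relaxed for convex samples with uniformly Lipschitz gradients and noise of bounded variance. Let $a>\frac12$ and $a-\frac12\le b<1-a$, a range that contains the tuning behind their $\mathcal O(k^{-1/3+\epsilon})$ rate for small $\epsilon$. Our results are the following: (i) The objective values converge almost surely to the optimum on every solvable problem of this class if and only if $\delta bm\le a-\frac12$. Above this threshold, the iterates can be almost surely unbounded even though the objective is $\frac12\|x\|^2$; (ii) When the expected objective is strongly convex, convergence in mean holds if $\delta bm<\frac a2$, while convergence in probability can fail if $\delta bm>\frac a2$; (iii) If $\delta bm>a$, almost sure and mean convergence can both fail under uniformly bounded noise.

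## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\triangleq \mathsf E[F(x,\xi)],\tag{SO}$$

in which each sample function $F(\cdot,\xi)$ is smooth and convex. Stochastic LBFGS methods [12, 9, 3] multiply a sampled gradient by a matrix $H_k$ built from the $m$ latest curvature pairs $(s,y)$. Here $s$ is a displacement and $y$ measures the corresponding change in a sampled gradient. If the samples are uniformly strongly convex, the matrices $H_k$ stay bounded. Otherwise $s^Ty$ may vanish and the update may be undefined.

Yousefian, Nedić, and Shanbhag [1] resolve this difficulty with two vanishing regularizers. Their IRS-LBFGS scheme adds $\mu_k(x_k-x_0)$ to the sampled gradient and adds $\tau\mu_k^\delta s$ to $y$. For stepsizes of order $k^{-a}$ and $\mu_k$ of order $k^{-b}$, they prove that $f(x_k)$ tends to the optimal value almost surely, provided that $a+b\le1<a+2b$ and

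$$\delta b(n+m)<a-\tfrac12.\tag{1.1}$$

With $b=\frac13$ and $a$ slightly below $\frac23$, they also obtain the rate $\mathcal O(k^{-1/3+\epsilon})$ in mean for $\delta<1.5\epsilon/(n+m)$.

**Motivation:** The shift distorts the curvature that the method is meant to learn, so one would like it to vanish quickly. The most natural choice is $\tau=\delta=1$, for which $y$ is exactly the gradient difference of the regularized sample. Condition (1.1) is far from allowing this. In the experiments of [1], $n$ exceeds $10^5$, and a shift obeying (1.1) is practically constant. Whether a smaller shift is always helpful is raised as a question in [1, Section 4.3].

Condition (1.1) comes from a bound on $\|H_k\|$ that is valid for arbitrary pairs. The pairs of an actual run are not arbitrary: the samples are i.i.d., and each displacement is produced by the matrix built from the preceding pairs. It is therefore conceivable that no restriction on $\delta$ is needed. We show that $n$ can be deleted from (1.1), and that when $b\ge a-\frac12$ the resulting threshold cannot be raised.

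**Related research on LBFGS matrices:** The exponent $n+m$ originates in the trace and determinant argument used in [9, 3, 1]. Dimension-free bounds were given by Gower, Goldfarb, and Richtárik [6] and by Zhao, Haskell, and Tan [13]. For pairs with curvature at least $\theta$, the bound in [13, Lemma 4] has order $\theta^{-(m+1)}$. A bound of order $\theta^{-m}$, with a constant depending on $n$, is stated by Jalilzadeh et al. [7, Lemma 1], who extend [1] to increasing sample sizes. These estimates yield sufficient conditions only.

Mokhtari and Ribeiro [9] point out that nearly singular curvature estimates can amplify gradient noise. Failure examples for deterministic LBFGS with a line search appear in [2, 5]. We know of no earlier necessary condition on the decay of the shift in a stochastic LBFGS method.

**Contributions:** We work under the assumptions of [1] on the problem, with $n>m$, $a>\frac12$, $b>0$, and $a+b\le1$. The results are expressed through

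$$r\triangleq\delta bm .$$

(i) **Almost sure convergence:** The objective values converge to the optimum almost surely if $r<a-\frac12$, and also at equality if $a+b<1$. If $r>\max\{a-\frac12,\,2a-1-b\}$, we construct a sample distribution with $f(x)=\frac12\|x\|^2$ for which $\limsup_k f(x_k)=\infty$ almost surely. For $a-\frac12\le b<1-a$ this gives a necessary and sufficient condition. In particular, when $b=\frac13$, the choice $\delta=1$ can fail for every memory size.

(ii) **Convergence in mean:** For strongly convex $f$, convergence in mean holds if $r<\frac a2$. Convergence in probability can fail if $r>\max\{\frac a2,\,2a-1-b\}$. These two bounds meet whenever $b\ge a-\frac12$.

(iii) **Bounded noise:** The examples in (i) and (ii) have heavy-tailed noise of finite variance. If $r>a$, almost sure and mean convergence can fail with uniformly bounded noise. Thus, for fixed $a$ and $b$, a restriction $\delta=\mathcal O(1/m)$ is needed in that setting too.

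The main work lies in the negative results. We design convex samples that can drive $\|H_k\|$ to its worst-case order within $6m$ iterations, whatever the previous contents of the memory and wherever the iterate lies in a fixed ball. The positive results follow the descent argument of [1], with an added argument at the endpoint. We use three standard devices: orthogonal coordinates obtained by inversion in a sphere, the smoothed maximum of convex functions, and Pareto noise as a test of second-moment conditions (see [8] for a recent use).

**Outline of the paper:** Section 2 states the scheme and the assumptions. Section 3 proves the sufficient conditions. Section 4 constructs the samples, and Section 5 derives the counterexamples and the thresholds. Section 6 records what remains open. Three technical lemmas are proved in the appendix.

**Notation:** We use the Euclidean norm and the induced matrix norm. The closed ball of radius $R$ about the origin is $\mathcal B_R$, and $f^*$ is the optimal value of (SO). The letters $c$ and $C$ denote positive constants that may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$, and a.s. for almost surely.

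## 2. Outline of the IRS-LBFGS scheme

**Assumption 1 (Problem).**

(a) Each $F(\cdot,\xi)$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer.

(b) The samples $\xi_k$ are i.i.d. For every $x$, we have $\mathsf E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

Fix $x_0\in\mathbb R^n$, and let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. The scheme of [1] is

$$x_{k+1}:=x_k-\gamma_kH_kg_k,\qquad g_k\triangleq\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0),\tag{IRS-LBFGS}$$

with

$$\gamma_k=\frac{\gamma_0}{(k+1)^a},\qquad \mu_k=\frac{\mu_0}{(\lfloor k/2\rfloor+1)^b},\qquad \sigma_k=\tau\mu_k^\delta .$$

Each even iteration $k$ ends by storing the pair

$$s=x_{k+1}-x_k,\qquad y=\nabla F(x_{k+1},\xi_k)-\nabla F(x_k,\xi_k)+\sigma_ks .$$

A zero step stores no pair; in [1] this degenerate case is excluded by redrawing the sample. Until $m$ pairs are available, $H_k=I$. Afterwards, let $(s_1,y_1),\dots,(s_m,y_m)$ be the latest pairs, oldest first, and put $\beta\triangleq\|y_m\|^2/s_m^Ty_m$. Then $H_k=H^{(m)}$, where

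$$H^{(0)}=\beta^{-1}I,\qquad H^{(i)}=P_i^TH^{(i-1)}P_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad P_i\triangleq I-\frac{y_is_i^T}{s_i^Ty_i}.\tag{2.1}$$

The inverses $B^{(i)}$ of these matrices satisfy (see [10])

$$B^{(i)}=B^{(i-1)}-\frac{B^{(i-1)}s_is_i^TB^{(i-1)}}{s_i^TB^{(i-1)}s_i}+\frac{y_iy_i^T}{s_i^Ty_i}.\tag{2.2}$$

The matrix $H_k$ is $\mathcal F_k$-measurable, and $H_{k+1}=H_k$ for odd $k$. Multiplying a pair by a nonzero scalar does not change it.

**Assumption 2 (Parameters).** We have $1\le m<n$. The scalars $\gamma_0,\mu_0,\tau,\delta,b$ are positive, $a>\frac12$, and $a+b\le1$.

Assumption 2 is in force throughout. The next estimate is a small variation on the bounds in [6, 13, 7].

**Lemma 2.1 (Eigenvalue bounds).** *If each stored pair satisfies $s^Ty\ge\theta\|s\|^2>0$ and $\|y\|^2\le Ms^Ty$, then*

$$\frac1{(m+1)M}\,I\preceq H^{(m)}\preceq\frac{(m+1)M^{m-1}}{\theta^m}\,I .$$

*Proof.* See Appendix 7.1. ∎

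By convexity and co-coercivity, the pairs available at iteration $k$ meet these conditions with $\theta=\sigma_k$ and $M=L+\sigma_0$. Hence, for some $\lambda>0$,

$$\lambda I\preceq H_k\preceq\Lambda_kI,\qquad \Lambda_k\triangleq C(k+1)^r,\qquad\text{for all }k\ge0.\tag{2.3}$$

## 3. Convergence analysis

We use two classical results, due to Chung [4] and to Robbins and Siegmund [11].

**Lemma 3.1.** *(a) Let $u_k\ge0$ satisfy $u_{k+1}\le(1-ck^{-p})u_k+Ck^{-p-e}$ for all large $k$, where $0<p<1$ and $e>0$. Then $u_k=\mathcal O(k^{-e})$.*

*(b) Let $X_k,Y_k,W_k$ be nonnegative and adapted. Suppose that $\mathsf E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+W_k$ from some fixed index on, and that $\sum_kW_k<\infty$ a.s. Then a.s. $X_k$ has a finite limit and $\sum_kY_k<\infty$.*

As in [1], define

$$f_k(x)\triangleq f(x)+\tfrac{\mu_k}2\|x-x_0\|^2,\qquad V_k\triangleq f_k(x_k)-f^*,\qquad w_k\triangleq g_k-\nabla f_k(x_k).$$

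Note that $V_k\ge f(x_k)-f^*\ge0$. Let $D$ be the distance from $x_0$ to the solution set, and let $L'=L+\mu_0$. The function $f_k$ is $\mu_k$-strongly convex and $L'$-smooth, and $f^*\le\min f_k\le f^*+\mu_kD^2/2$. Therefore

$$2\mu_k\big(V_k-\tfrac12\mu_kD^2\big)\le\|\nabla f_k(x_k)\|^2\le2L'V_k.\tag{3.1}$$

By (2.3) and induction, every $x_k$ is square integrable.

**Lemma 3.2 (A recursive bound).** *Let Assumption 1 hold and let $2r<a$. From some fixed index on,*

$$V_{k+1}\le V_k-\tfrac\lambda2\gamma_k\|\nabla f_k(x_k)\|^2+M_k+Q_k,\tag{3.2}$$

*where $M_k\triangleq-\gamma_k\nabla f_k(x_k)^TH_kw_k$ and $Q_k\triangleq L'\gamma_k^2\Lambda_k^2\|w_k\|^2$. Moreover,*

$$\mathsf E[M_k\mid\mathcal F_k]=0,\quad \mathsf E[M_k^2\mid\mathcal F_k]\le Ck^{2r-2a}V_k,\quad \mathsf E[Q_k\mid\mathcal F_k]\le Ck^{2r-2a}.\tag{3.3}$$

*Proof.* Since $f_{k+1}\le f_k$, smoothness and (2.3) give

$$V_{k+1}\le V_k-\gamma_k(\lambda-L'\gamma_k\Lambda_k^2)\|\nabla f_k(x_k)\|^2+M_k+Q_k .$$

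As $\gamma_k\Lambda_k^2\to0$, we obtain (3.2). Assumption 1(b), (2.3), and (3.1) give (3.3). ∎

**Proposition 3.3 (Convergence in mean).** *Let Assumption 1 hold.*

*(a) If $a+b<1$ and $2r<a-b$, then $\mathsf E[V_k]=\mathcal O(k^{-\min\{b,\,a-b-2r\}})$.*

*(b) If $f$ is strongly convex and $2r<a$, then $\mathsf E[V_k]=\mathcal O(k^{-\min\{b,\,a-2r\}})$.*

*Proof.* Relations (3.1)–(3.3) yield

$$\mathsf E[V_{k+1}]\le(1-ck^{-a-b})\mathsf E[V_k]+C(k^{-a-2b}+k^{2r-2a}),$$

so (a) follows from Lemma 3.1(a). In case (b), the factor $2\mu_k$ in (3.1) can be replaced by twice the strong convexity modulus of $f$. This gives

$$\mathsf E[V_{k+1}]\le(1-ck^{-a})\mathsf E[V_k]+C(k^{-a-b}+k^{2r-2a}),$$

and the same lemma applies. ∎

For example, take $0<\epsilon\le\frac16$, $b=\frac13$, $\delta<1.5\epsilon/m$, and $a=\frac23-\epsilon+\frac23\delta m$. Part (a) then gives the rate $\mathcal O(k^{-1/3+\epsilon})$ of [1], with $m$ in place of $n+m$.

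**Proposition 3.4 (Almost sure convergence).** *Let Assumption 1 hold. Suppose that $r<a-\frac12$, or that $r=a-\frac12$ and $a+b<1$. Then $f(x_k)\to f^*$ a.s.*

*Proof.* In both cases $2r<a$, so Lemma 3.2 applies.

First let $r<a-\frac12$. Then $\sum_kk^{2r-2a}<\infty$. By Lemma 3.1(b), a.s. $V_k$ converges and $\sum_k\gamma_k\|\nabla f_k(x_k)\|^2<\infty$. A positive limit would contradict (3.1), because $\sum_k\gamma_k\mu_k=\infty$.

Now let $r=a-\frac12$ and $a+b<1$. Then $2r<a-b$, so Proposition 3.3(a) gives $\mathsf E[V_k]\to0$ and $\sum_k\mathsf E[V_k]/k<\infty$. The variables $Z_k\triangleq\|\nabla F(x_0,\xi_k)-\nabla f(x_0)\|$ are i.i.d. and square integrable. We have

$$\|w_k\|\le Z_k+2L\|x_k-x_0\|,\qquad \|x_k-x_0\|^2\le2V_k/\mu_k\le CkV_k .$$

Consequently,

$$\bar Q_k\triangleq\min\{Q_k,1\}\le A_k+CV_k,\qquad\text{where } A_k\triangleq\min\{CZ_k^2/k,1\}.$$

Multiplying by $\bar Q_k$ and using $2\bar Q_kA_k\le\bar Q_k^2+A_k^2$, we get $\bar Q_k^2\le A_k^2+CV_kQ_k$. Also $\sum_k\mathsf E[A_k^2]<\infty$, since $\sum_{k\ge1}\min\{z/k,1\}^2\le2z$ for $z\ge0$.

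Let $\phi(t)=t^2/(1+t^2)$ for $t\ge0$, and $\phi(t)=0$ for $t<0$. This function is nondecreasing and bounded by one, and its derivative is 2-Lipschitz with $\phi'(0)=0$. By (3.2),

$$\begin{aligned}\phi(V_{k+1})&\le\phi(V_k+M_k)+2|V_k+M_k|\bar Q_k+\bar Q_k^2\\&\le\phi(V_k)+\phi'(V_k)M_k+2M_k^2+2V_kQ_k+2\bar Q_k^2 .\end{aligned}$$

The first line is Taylor's inequality if $Q_k\le1$, and it follows from $\phi\le1$ otherwise. Using (3.3), we obtain

$$\mathsf E[\phi(V_{k+1})\mid\mathcal F_k]\le\phi(V_k)+CV_k/k+2\mathsf E[A_k^2].$$

By Lemma 3.1(b), $\phi(V_k)$ converges a.s. The limit is zero because $V_k\to0$ in probability. ∎

## 4. Convex samples that amplify the LBFGS matrix

In all the constructions below, $f(x)=\frac12\|x\|^2$. A sample is called *plain* if it has the form $f(x)+\zeta^Tx$. A plain sample produces a pair with $y=(1+\sigma_k)s$.

### 4.1. Background

Let $e_0,\dots,e_m$ be orthonormal and let $\eta$ be small. Consider a pair with $s\approx e_j$, $y\approx\eta e_{j-1}$, and $s^Ty\asymp\eta^2$. In (2.1), it turns a large eigenvalue in direction $e_{j-1}$ into one that is larger by a factor of order $\eta^{-2}$, in direction $e_j$. A succession of $m$ such pairs attains the order in Lemma 2.1.

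The difficulty is to make the scheme generate these pairs. Once $H_k$ has a large eigenvalue, the next step follows its eigenvector unless $g_k$ is almost exactly orthogonal to it. We cannot prescribe the position of a late iterate, so this orthogonality must hold throughout a ball.

We therefore work at two scales. At the large scale, we use strongly convex functions whose regularized gradients are mutually orthogonal at every point of the ball. At the small scale, we replace their Hessians on tiny cells while barely changing their gradients.

In this section $\theta>0$ is small, and

$$\eta\triangleq\theta^{1/2},\qquad\rho\triangleq\theta^{m-1/4},\qquad\text{so that}\quad\rho\,\theta^{-(m-1)}=\eta^{3/2}.\tag{4.1}$$

### 4.2. Outline of the construction

**Lemma 4.1 (Samples with orthogonal gradients).** *There are positive constants $L_0,\nu_0,p_0,\theta_0$, an orthonormal family $e_0(z),\dots,e_m(z)$, and continuous functions $\omega_0(z),\dots,\omega_m(z)>0$, defined for $z\in\mathcal B_2$ and depending only on $n$ and $m$, with the following property. For any $\theta\le\theta_0$, $\bar\mu\in[0,1]$, and $x_0\in\mathcal B_1$, there is a finitely supported distribution $\Pi$ on $C^2$ functions, with mean $f$, such that:*

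*(a) Each $F$ in the support has probability at least $p_0$ and satisfies $F(0)=0$. On $\mathbb R^n$,*

$$\theta I\preceq\nabla^2F(x)\preceq L_0I,\qquad\|\nabla F(x)-x\|\le\nu_0 .$$

*Outside $\mathcal B_2$, we have $\nabla^2F\succeq\frac12I$.*

*(b) For each $\bar x\in\mathcal B_1$, one can measurably select $z\in\mathcal B_2$ with $\|z-\bar x\|\le\rho/2$, and functions $F_0,\dots,F_m$ in the support, such that*

$$\nabla F_j(x)+\bar\mu(z-x_0)=\omega_j(z)e_j(z)+A_j(x-z)\qquad\text{whenever }\|x-z\|\le\rho .$$

*Here $A_0=I$, while $A_j=\theta I+d_jd_j^T$ with $d_j=e_{j-1}(z)+\eta e_j(z)$ for $j\ge1$.*

*Proof.* See Appendix 7.2. ∎

The next lemma controls the errors that arise as the pairs are generated. Fix orthonormal vectors $e_0,\dots,e_m$, and let $d_j=e_{j-1}+\eta e_j$. After multiplication by a scalar that makes $\|s\|=1$, a pair is said to be of

- *type 0* if $s=e_0+\mathcal O(\rho)$ and $y=\chi s$ with $1\le\chi\le2$;
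- *type $j$*, for $1\le j\le m$, if $y=\chi s+d_jd_j^Ts$ with $\theta\le\chi\le2\theta$, and

$$s=e_j+\mathcal O(\eta^{3/2}),\qquad e_l^Ts=\mathcal O(\rho)\quad\text{for }j<l\le m.\tag{4.2}$$

Thus the error in the directions not yet used is required to be particularly small.

**Lemma 4.2 (Propagation of the pairs).** *Let $0\le j\le m$. Let $H$ be built from $m-j$ pairs of type 0 followed by pairs of types $1,\dots,j$. For sufficiently small $\theta$, the following hold.*

*(a) If $j<m$ and $g=\omega e_{j+1}+\mathcal O(\rho)$ with $\omega\asymp1$, then $\|Hg\|\asymp1$, and $Hg/\|Hg\|$ satisfies (4.2) with $j+1$ in place of $j$.*

*(b) If $j=m$, then $\|H\|\ge c\,\theta^{-m}$.*

*The constants in the conclusions, and the required smallness of $\theta$, depend only on $m$ and on the constants in the hypotheses.*

*Proof.* See Appendix 7.3. ∎

### 4.3. Amplification along a run

For $R\ge\max\{1,\|x_0\|\}$, let $\Pi(\theta,\bar\mu,R)$ be the law of $R^2F(\cdot/R)$, where $F$ is drawn from the distribution of Lemma 4.1 for the point $x_0/R$. Its mean is still $f$. Part (a) of that lemma holds for it with $\nu_0R$ and $\mathcal B_{2R}$ in place of $\nu_0$ and $\mathcal B_2$.

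**Proposition 4.3 (Amplification).** *There are $\theta_1,c>0$, depending only on $n$ and $m$, for which the following holds. Let $\theta\le\theta_1$ and $\bar\mu\in[0,1]$, and let $t>2m$ be odd. Suppose that for all $k,k'\in[t-2m,t+4m]$,*

$$\sigma_k\le\theta,\qquad\gamma_k\le\theta^{m-1/8},\qquad|\mu_k-\bar\mu|\le\rho,\qquad|\sigma_k-\sigma_{k'}|\le\rho.\tag{4.3}$$

*Suppose also that iterations $t-2m,\dots,t-1$ use plain samples and take nonzero steps, and that $\|x_t\|\le R$. Then $x_t$ determines a list of $4m$ functions in the support of $\Pi(\theta,\bar\mu,R)$ with the following property. If they are drawn at iterations $t,\dots,t+4m-1$, then all these steps are nonzero and*

$$\|H_{t+4m}\|\ge c\,\theta^{-m}.$$

*Proof.* Rescaling by $R$ multiplies the iterates, the gradients, and the pairs by $R$, and it leaves $H_k$ unchanged. We may therefore take $R=1$. Apply Lemma 4.1(b) with $\bar x=x_t$, and write $e_j=e_j(z)$ and $\omega_j=\omega_j(z)$. By compactness, $\omega_j\asymp1$. The list consists of $2m$ copies of $F_0$, followed by

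$$F_1,F_1,F_2,F_2,\dots,F_m,F_m .$$

We show by induction that $\|x_k-z\|\le\rho$ and $\|H_kg_k\|\asymp1$ at each of these iterations. The second property and (4.3) make the step nonzero and of length $\mathcal O(\theta^{1/8}\rho)$. For small $\theta$, at most $4m$ such steps have total length below $\rho/2$, so the first property passes to $x_{k+1}$. In turn, when $F_j$ is drawn, the first property and (4.3) give

$$g_k=\omega_je_j+\mathcal O(\rho).$$

A pair formed inside this ball satisfies $y=(A_j+\sigma_kI)s$.

During the first $2m$ iterations, every stored pair has the form $y=\chi s$ with $\chi=1+\sigma_{k'}$. By (4.3), $|\chi-\beta|\le\rho$. For such a pair, normalized so that $\|s\|=1$, the matrix $P=I-ss^T$ is an orthogonal projection, and (2.1) reads

$$H^{(i)}-\beta^{-1}I=P\big(H^{(i-1)}-\beta^{-1}I\big)P+(\chi^{-1}-\beta^{-1})ss^T .$$

Thus $H_k=\beta^{-1}I+\mathcal O(\rho)$ and $H_kg_k=(\omega_0/\beta)e_0+\mathcal O(\rho)$. The induction continues, and every new pair has type 0. At iteration $t+2m$, the memory consists of $m$ such pairs.

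Suppose that at the odd iteration $t+2m+2j$, with $j<m$, the memory is as in Lemma 4.2. This iteration and the next use the same matrix and the sample $F_{j+1}$. Lemma 4.2(a) applies to both, so the induction continues. The second iteration stores a pair of type $j+1$ and discards one of type 0.

At iteration $t+4m$, Lemma 4.2(b) applies. The lemma has been used $2m+1$ times in all, so every constant depends only on $n$ and $m$. ∎

## 5. Divergence analysis and sharp thresholds

### 5.1. One distribution for all time scales

Fix $x_0$ and the parameters of the scheme. Choose exponents $\kappa$ and $\ell$ with

$$0<\kappa\le r,\qquad\kappa<1,\qquad\big(1-\tfrac1{8m}\big)\kappa<a,\qquad0<\ell\le\min\{1,\,1+b-\kappa\}.\tag{5.1}$$

Set

$$K_i=4^i,\qquad\theta_i=\max\{K_i^{-\kappa/m},\sigma_{K_i}\}\asymp K_i^{-\kappa/m},\qquad R=\max\{1,\|x_0\|\}.$$

The radii $R_i$ will be either $R_i=i$ or $R_i=R$. Let $Z\ge1$ be a square integrable random variable, and let $U$ be independent of $Z$ and uniform on the unit sphere. Take $i_0\ge2$ so large that $\theta_i\le\min\{\theta_0,\theta_1\}$, $\mu_{K_i}\le1$, and $R_i\ge R$ for all $i\ge i_0$. A sample is generated as follows:

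- for each $i\ge i_0$, with probability $i^{-4}$ it is drawn from $\Pi(\theta_i,\mu_{K_i},R_i)$;
- with the remaining probability, which exceeds $\frac12$, it is plain with $\zeta=ZU$.

From now on, "plain" refers to a draw of the second kind. The distribution does not depend on the iteration. Its mean is $f$, and its samples are convex with uniformly Lipschitz gradients. The variance is at most $\mathsf E[Z^2]+\nu_0^2\sum_ii^{-4}R_i^2<\infty$. Hence Assumption 1 holds. Since $ZU$ has no atoms, plain steps are a.s. nonzero.

We call $[K_i,K_i+K_i^\ell]$ *epoch $i$*. It contains on the order of $K_i^\ell$ disjoint *blocks* $[t-2m,t+8m)$ with $t$ odd, and we fix such a family. Constants in this section do not depend on $i$ or on the block.

Within a block of epoch $i$, we have $\sigma_k\le\theta_i$ and

$$\gamma_k=\mathcal O(K_i^{-a}),\qquad|\mu_k-\mu_{K_i}|=\mathcal O(K_i^{\ell-1-b}),\qquad|\sigma_k-\sigma_{k'}|=\mathcal O(K_i^{-1}).$$

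By (5.1), the first quantity is $o(\theta_i^{m-1/8})$ and the other two are $\mathcal O(\theta_i^m)$. So (4.3) holds in every block once $i$ is large.

Let $\mathcal P_t$ be the event that the first $2m$ samples of the block are plain. Let $\mathcal L_t$ be the event that $\mathcal P_t$ occurs, that $\|x_t\|\le R_i$, and that the next $4m$ samples form the list of Proposition 4.3.

**Lemma 5.1 (Estimates for one block).** *For all large $i$ and every block of epoch $i$, the following hold a.s.*

*(a) We have $\mathbb P(\mathcal P_t\mid\mathcal F_{t-2m})\ge4^{-m}$. On $\mathcal P_t\cap\{\|x_t\|\le R_i\}$, we have $\mathbb P(\mathcal L_t\mid\mathcal F_t)\ge c\,i^{-16m}$.*

*(b) On $\mathcal L_t$, we have $\|H_{t+4m}\|\ge cK_i^\kappa$ and, for every $S>0$,*

$$\mathbb P\big(\|x_{t+4m+1}\|>S\mid\mathcal F_{t+4m}\big)\ge c\,\mathbb P\big(Z>CSK_i^{a-\kappa}\big).\tag{5.2}$$

*Proof.* Each function in the list has probability at least $p_0i^{-4}$, so (a) follows from independence. The bound on $\|H_{t+4m}\|$ is Proposition 4.3.

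Put $k=t+4m$, condition on $\mathcal F_k$, and let $v$ be a unit eigenvector for the largest eigenvalue of $H_k$. If sample $k$ is plain, then

$$v^Tx_{k+1}=X-\gamma_k\|H_k\|\,Z\,v^TU,$$

where $X$ is determined by the past. Choose the sign of $v$ so that $X\ge0$. The event $v^TU\le-\frac12$ has a positive probability that depends only on $n$. On this event, $\|x_{k+1}\|\ge cK_i^{\kappa-a}Z$. This proves (5.2). ∎

### 5.2. Counterexamples

**Theorem 5.2 (Failure of convergence).** *Let Assumption 2 hold and fix $x_0$. In each case below, there is a problem satisfying Assumption 1, with $f(x)=\frac12\|x\|^2$, on which (IRS-LBFGS) behaves as stated.*

*(a) If $r>\max\{a-\frac12,\,2a-1-b\}$, then $\limsup_kf(x_k)=\infty$ a.s.*

*(b) If $r>\max\{\frac a2,\,2a-1-b\}$, then $f(x_k)$ does not converge to $f^*$ in probability.*

*(c) If $r>a$, then the noise $\nabla F(x,\xi)-\nabla f(x)$ is uniformly bounded, $\limsup_kf(x_k)\ge f^*+\frac12$ a.s., and $\mathsf E[f(x_k)]$ does not converge to $f^*$.*

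*Proof.* (a) The maximum in the hypothesis is less than $a$. Choose $\kappa$ strictly between that maximum and $\min\{r,a\}$, and let $\ell=\min\{1,1+b-\kappa\}$. Then (5.1) holds and $\ell>2(a-\kappa)$. Choose $q>2$ such that

$$e\triangleq\ell-q(a-\kappa)>0 .$$

Take $R_i=i$ and $\mathbb P(Z>z)=z^{-q}$ for $z\ge1$.

Call a block successful if $\max\{\|x_t\|,\|x_{t+4m+1}\|\}>i$. On $\mathcal P_t$, either $\|x_t\|>i$ already, or Lemma 5.1 applies with $S=i$. Hence, given everything before the block, success has probability at least

$$c\,i^{-16m-q}K_i^{-q(a-\kappa)} .$$

Conditioning block by block, we find that epoch $i$ has no successful block with probability at most $\exp(-c\,i^{-16m-q}4^{ei})$. These bounds are summable. By the Borel–Cantelli lemma, a.s. every sufficiently late epoch $i$ contains an iterate of norm greater than $i$.

(b) Again choose $\kappa$ strictly between the maximum in the hypothesis and $\min\{r,a\}$. Then $2(a-\kappa)<\min\{a,1+b-\kappa\}$, so we can choose $q>2$ and $\ell$ with

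$$q(a-\kappa)<\ell<\min\{a,\,1+b-\kappa\}.$$

Condition (5.1) holds. Take $R_i=R$ and $\mathbb P(Z>z)=z^{-q}$ for $z\ge1$. Suppose, for a contradiction, that $\mathbb P(\|x_k\|>R)\to0$.

For a block of epoch $i$, let $\mathcal E_t$ be the event that $\|x_t\|\le R$ and that $\|x_k\|>R$ for every $k$ from $t+6m+1$ to the end of the epoch. The events belonging to different blocks of the epoch are disjoint. We bound $\mathbb P(\mathcal E_t)$ from below for large $i$ in three steps.

*Leaving the ball.* By our supposition, $\mathcal P_t\cap\{\|x_t\|\le R\}$ has probability at least $4^{-m}/2$. Lemma 5.1 then gives

$$\mathbb P\big(\mathcal L_t\cap\{\|x_{t+4m+1}\|>6R\}\big)\ge c\,i^{-16m}K_i^{-q(a-\kappa)} .$$

*Clearing the memory.* Given this event, with probability at least $c$ the next $2m$ samples are plain and have $Z\le2$. During these iterations, every stored pair comes from a plain sample or from the list, and so satisfies $s^Ty\ge\theta_i\|s\|^2$. Lemma 2.1 gives $\gamma_k\|H_k\|=\mathcal O(K_i^{\kappa-a})=o(1)$. Also $\|g_k\|\le C\|x_k\|$ as long as $\|x_k\|\ge R$. Thus $\bar x\triangleq x_{t+6m+1}$ has norm at least $5R$, and the memory now holds only plain pairs.

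*Staying outside.* Let $\mathcal D$ be the closed ball with center $\bar x$ and radius $\|\bar x\|/2$. It is convex and disjoint from $\mathcal B_{2R}$, so every sample is $\frac12$-strongly convex on it. Until the iterates leave $\mathcal D$, Lemma 2.1 therefore gives $\|H_k\|\le C$, and

$$\mathsf E\big[\|x_{k+1}-x_k\|\mid\mathcal F_k\big]\le C\gamma_k\|\bar x\| .$$

Stop the path when it exits $\mathcal D$ or the epoch ends. Its conditional expected length is at most $CK_i^{\ell-a}\|\bar x\|$. Since $\ell<a$, Markov's inequality shows that an exit has conditional probability at most $\frac12$.

Together, these steps give $\mathbb P(\mathcal E_t)\ge c\,i^{-16m}K_i^{-q(a-\kappa)}$. Summing over the blocks of the epoch, we obtain

$$1\ge c\,i^{-16m}K_i^{\ell-q(a-\kappa)} .$$

The right-hand side tends to infinity, which is a contradiction.

(c) Choose $\kappa\in(a,\min\{r,1\})$ so close to $a$ that $(1-\frac1{8m})\kappa<a$, and let $\ell=\min\{1,1+b-\kappa\}$. Take $R_i=R$ and $Z\equiv1$. The noise is then bounded by $\max\{1,\nu_0R\}$. By (5.2), on $\mathcal L_t$ we have

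$$\|x_{t+4m+1}\|\ge cK_i^{\kappa-a}\tag{5.3}$$

with conditional probability at least $c$. The bound in (5.3) tends to infinity. Hence, given the past, each block of a late epoch contains an iterate outside $\mathcal B_R$ with probability at least $c\,i^{-16m}$. The Borel–Cantelli argument of part (a) shows that $\|x_k\|>R\ge1$ infinitely often a.s.

Finally, suppose that $\mathsf E[f(x_k)]\to0$. As in part (b), $\mathbb P(\mathcal L_t)\ge c\,i^{-16m}$ for large $i$. Then (5.3) gives $\mathsf E[f(x_{t+4m+1})]\ge c\,i^{-16m}K_i^{2(\kappa-a)}\to\infty$, a contradiction. ∎

**Remark 1.** These failures are caused by the LBFGS matrices. If $H_k$ is replaced by $I$, then (2.3) holds with $r=0$. The proofs in Section 3 then give a.s. and mean convergence on all three examples, with the same $\gamma_k$ and $\mu_k$.

### 5.3. The thresholds

**Theorem 5.3 (Sharp thresholds for IRS-LBFGS).** *Let $1\le m<n$, $a>\frac12$, and $a-\frac12\le b<1-a$. Fix $x_0\in\mathbb R^n$ and $\gamma_0,\mu_0,\tau,\delta>0$.*

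*(a) We have $f(x_k)\to f^*$ a.s. on every problem satisfying Assumption 1 if and only if*

$$\delta\le\frac{2a-1}{2bm}.$$

*(b) Consider the problems satisfying Assumption 1 for which $f$ is strongly convex. If $\delta<\frac a{2bm}$, then $\mathsf E[f(x_k)]\to f^*$ on all of them. If $\delta>\frac a{2bm}$, then on one of them $f(x_k)$ does not converge to $f^*$ even in probability.*

*Proof.* The hypotheses give $2a-1-b\le a-\frac12<\frac a2$. Part (a) follows from Proposition 3.4 and Theorem 5.2(a). Part (b) follows from Proposition 3.3(b) and Theorem 5.2(b). ∎

**Remark 2 (The tuning of [1]).** For $b=\frac13$ and $a\uparrow\frac23$, the two thresholds tend to $\frac1{2m}$ and $\frac1m$. For $b=\frac13$ and any $a\in(\frac12,\frac23)$, the choice $\delta=1$ can produce a.s. unbounded iterates for every $m\ge1$. By Theorem 5.2(c), it can fail under bounded noise for every $m\ge2$.

The analysis of [1] rests on a bound $H_k\preceq C\mu_k^\alpha I$, established there with $\alpha=-\delta(n+m)$. Our last result shows that $\alpha=-\delta m$ is the best possible exponent, even along convergent runs.

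**Corollary 5.4 (The eigenvalue bound is attained).** *Let Assumption 2 hold with $r<a-\frac12$, and fix $x_0$. There is a problem satisfying Assumption 1, with $f(x)=\frac12\|x\|^2$ and uniformly bounded noise, on which a.s. $x_k\to0$ and*

$$0<\limsup_{k\to\infty}\mu_k^{\delta m}\|H_k\|<\infty .$$

*Proof.* Take $\kappa=r$, $\ell=\min\{1,1+b-r\}$, $R_i=R$, and $Z\equiv1$. By Lemma 5.1 and the Borel–Cantelli argument above, a.s. every late epoch has a block in which $\|x_t\|>R$ or $\|H_{t+4m}\|\ge cK_i^r$. Proposition 3.4 gives $x_k\to0$, which eventually excludes the first alternative. The upper bound is (2.3). ∎

## 6. Concluding remarks

The permissible decay of the curvature shift in IRS-LBFGS is governed by the memory, and the dimension plays no role once it exceeds the memory. For $a>\frac12$ and $a-\frac12\le b<1-a$, we found the exact condition for a.s. convergence. In the same range, we found the critical exponent for mean convergence on strongly convex objectives.

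Some gaps remain:

- For $b<a-\frac12$, the critical value of $r$ for a.s. convergence is only located in $[a-\frac12,\,2a-1-b]$. The loss arises because our samples must cancel the Tikhonov term, which varies within an epoch.
- In the range of Theorem 5.3, the critical value for mean convergence over all convex objectives lies in $[\frac{a-b}2,\frac a2]$. The endpoint $r=\frac a2$ for strongly convex objectives is not settled.
- Under bounded noise, the critical value for a.s. convergence lies in $[a-\frac12,\,a]$.

The examples depend on $x_0$ and on the parameters of the scheme, and they exploit rare sequences of samples. They limit what can be guaranteed under the assumptions of [1], but they do not describe typical performance.

## 7. Appendix

### 7.1. Proof of Lemma 2.1

We have $B^{(0)}=\beta I\preceq MI$, and (2.2) gives $B^{(i)}\preceq B^{(i-1)}+MI$. This proves the lower bound.

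A projection other than $0$ and $I$ has the same norm as its complement. Hence

$$\|P_i\|^2=\frac{\|s_i\|^2\|y_i\|^2}{(s_i^Ty_i)^2}\le\frac M\theta,\qquad\frac{\|P_m\|^2}\beta=\frac{\|s_m\|^2}{s_m^Ty_m}\le\frac1\theta.\tag{7.1}$$

Unrolling (2.1), we obtain

$$\|H^{(m)}\|\le\frac1\beta\prod_{i=1}^m\|P_i\|^2+\sum_{i=1}^m\frac{\|s_i\|^2}{s_i^Ty_i}\prod_{l=i+1}^m\|P_l\|^2 .$$

The Cauchy–Schwarz inequality gives $M\ge\theta$. So each of the $m+1$ terms is at most $\theta^{-1}(M/\theta)^{m-1}$. ∎

### 7.2. Proof of Lemma 4.1

All constants in this proof depend only on $n$ and $m$. Fix a smooth convex function $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$. Then $0\le\psi'\le1$. For functions $X,Y$ and $\varepsilon>0$, define

$$\operatorname{max}_\varepsilon(X,Y)\triangleq X+\varepsilon\,\psi\big((Y-X)/\varepsilon\big).$$

This function equals $\max\{X,Y\}$ wherever $|X-Y|\ge\varepsilon$. Its gradient is a convex combination of $\nabla X$ and $\nabla Y$, and its Hessian is

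$$(1-\psi')\nabla^2X+\psi'\nabla^2Y+\varepsilon^{-1}\psi''\,\nabla(Y-X)\nabla(Y-X)^T.\tag{7.2}$$

*Step 1: Orthogonal gradients.* For $x\in\mathcal B_3$, let $u=x+(4,\dots,4)^T$. Its coordinates $u_0,\dots,u_{n-1}$ are at least one. For $0\le j\le m$, let $\varphi_j(x)=\|u\|^2/u_j$. With $\mathbf i_j$ denoting the coordinate vectors, direct differentiation gives

$$\nabla\varphi_j=-\frac{\|u\|^2}{u_j^2}\Big(I-\frac{2uu^T}{\|u\|^2}\Big)\mathbf i_j,\qquad h^T\nabla^2\varphi_j\,h=\frac2{u_j}\Big\|h-\frac{h_j}{u_j}u\Big\|^2 .$$

The matrix in parentheses is a reflection, so the gradients are nonzero and mutually orthogonal. The quadratic form vanishes only for $h$ parallel to $u$, and $u^T\nabla\varphi_j=\varphi_j>0$. Hence

$$\nabla^2(\varphi_j^2)=2\nabla\varphi_j\nabla\varphi_j^T+2\varphi_j\nabla^2\varphi_j\succ0 .$$

By compactness, there is $C_0$ such that $\nabla^2(C_0\varphi_j^2)\succeq6I$ on $\mathcal B_3$ for every $j$. Define $\omega_j>0$ and unit vectors $e_j$ by $\nabla(C_0\varphi_j^2)=\omega_je_j$.

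*Step 2: Extension to $\mathbb R^n$.* The function $\Psi_j=C_0\varphi_j^2-f-\frac{\bar\mu}2\|\cdot-x_0\|^2$ satisfies $\nabla^2\Psi_j\succeq4I$ on $\mathcal B_3$. It is bounded in $C^2(\mathcal B_3)$, uniformly in $\bar\mu$ and $x_0$. Let

$$\Phi(x)=C\big(\sqrt{1+\|x\|^2}-\tfrac52\big).$$

For large $C$, we have $\Phi\le\Psi_j-1$ on $\mathcal B_2$, and $\Phi\ge\Psi_j+1$ where $\frac52\le\|x\|\le3$. Define $G_j=f+\operatorname{max}_1(\Psi_j,\Phi)$ on $\mathcal B_3$, and $G_j=f+\Phi$ elsewhere.

The function $\Phi$ is convex with bounded gradient and Hessian. So $G_j$ is smooth, and by (7.2) there is $C_1\ge1$ such that on $\mathbb R^n$,

$$I\preceq\nabla^2G_j\preceq2C_1I,\qquad\|\nabla G_j(x)-x\|\le C_1 .$$

On $\mathcal B_2$ we have, in addition,

$$\nabla^2G_j\succeq5I,\qquad\nabla G_j(x)+\bar\mu(x-x_0)=\omega_j(x)e_j(x).\tag{7.3}$$

*Step 3: Modification on one cell.* Let $C_2=2\sqrt{C_1}$, and take $\theta_0\le\frac12$ so small that $C_2\rho<\frac12$. For $z\in\mathcal B_{3/2}$, let $T$ be the quadratic with Hessian $A_j$ that has the same value and gradient as $G_j$ at $z$. Since $\theta I\preceq A_j\preceq3I$, the difference $\Delta=G_j-T$ satisfies, on $\mathcal B_2$,

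$$\|x-z\|^2\le\Delta(x)\le C_1\|x-z\|^2,\qquad\|\nabla\Delta(x)\|\le2C_1\|x-z\| .$$

Put $\varepsilon=C_1\rho^2$. On the cell $\|x-z\|\le C_2\rho$, replace $G_j$ by $\operatorname{max}_\varepsilon(T+2\varepsilon,G_j)$.

The new function equals $T+2\varepsilon$ for $\|x-z\|\le\rho$. It equals $G_j$ for $\|x-z\|\ge\sqrt{3C_1}\,\rho$, so it joins $G_j$ smoothly. By (7.2), its Hessian is at least $\theta I$. The Hessian is at most $CI$, because $\varepsilon^{-1}\|\nabla\Delta\|^2\le C$ on the cell. The gradient differs from $\nabla G_j$ by $\mathcal O(\rho)$.

*Step 4: Covering the ball.* Let $\Gamma=(\rho/\sqrt n)\mathbb Z^n\cap\mathcal B_{3/2}$. Fix an integer $J>2C_2\sqrt n$, and split $\Gamma$ into $J^n$ classes according to the integer coordinates modulo $J$. Cells centered at distinct points of one class are disjoint. For each $j$ and each class, perform Step 3 at all points of the class, and subtract the value at the origin.

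This produces $(m+1)J^n$ functions. They satisfy the derivative bounds in (a) for some $L_0\ge2$ and $\nu_0$. Given $\bar x\in\mathcal B_1$, let $z$ be the nearest point of $\Gamma$, with ties broken by a fixed rule. Then $\|z-\bar x\|\le\rho/2$. By (7.3), the functions associated with the class of $z$ satisfy (b).

*Step 5: Correcting the mean.* For each function $F$ from Step 4, let

$$\check F=f-\frac{F-f}{2L_0}.$$

Then $\check F(0)=0$, $\frac12I\preceq\nabla^2\check F\preceq2I$, and $\|\nabla\check F(x)-x\|\le\nu_0$. To draw from $\Pi$, choose $F$ uniformly. Return $F$ with probability $1/(1+2L_0)$, and return $\check F$ otherwise. Since $F+2L_0\check F=(1+2L_0)f$, the mean is $f$. Every function in the support has probability at least $p_0=[(m+1)J^n(1+2L_0)]^{-1}$. ∎

### 7.3. Proof of Lemma 4.2

For a normalized pair of type $i\ge1$, relation (4.2) gives $d_i^Ts=\eta+\mathcal O(\eta^{3/2})$. Hence

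$$y=\eta e_{i-1}+\mathcal O(\eta^{3/2}),\qquad s^Ty\asymp\eta^2,\qquad e_l^Ty=\mathcal O(\eta^2\rho)\quad\text{for }l>i.\tag{7.4}$$

It follows that a pair of any type $i\ge0$ satisfies

$$\frac{\|y\|^2}{s^Ty}\asymp1,\qquad e_l^Ts=\mathcal O(\rho),\qquad\frac{yy^Te_l}{s^Ty}=\mathcal O(\rho)\quad\text{for }i<l\le m.\tag{7.5}$$

In particular $\beta\asymp1$, and all the matrices in (2.2) have norm $\mathcal O(1)$.

(a) For a pair of type 0, the matrix $P$ in (2.1) is an orthogonal projection and $s^Ty\ge1$. So $\|H^{(i)}\|=\mathcal O(1)$ for $i\le m-j$. For each remaining pair, (7.1) and (7.4) show that $\|P\|^2$ and $1/s^Ty$ are $\mathcal O(\theta^{-1})$. Therefore

$$\|H\|=\mathcal O(\theta^{-j}).\tag{7.6}$$

We claim that after a pair of type $i$ has been processed in (2.2), the current matrix maps $e_l$ to $\beta e_l+\mathcal O(\rho)$ for all $i<l\le m$. The initial matrix $\beta I$ has this property for every $l$. Consider an update of type $i$, and let $B'$ be the preceding matrix.

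If $i=0$, the inverse of $B'$ is bounded, so $s^TB's\ge c$. If $i\ge1$, all earlier pairs have smaller type. The induction hypothesis then gives $B'e_i=\beta e_i+\mathcal O(\rho)$, and so $s^TB's=\beta+\mathcal O(\eta^{3/2})\ge c$. In either case, for $l>i$,

$$s^TB'e_l=\beta\,s^Te_l+\mathcal O(\rho)=\mathcal O(\rho).$$

Together with (7.5), this shows that both correction terms in (2.2) map $e_l$ to $\mathcal O(\rho)$. The claim follows. For $B=H^{-1}$ it gives

$$Be_l=\beta e_l+\mathcal O(\rho)\qquad\text{for }j<l\le m.\tag{7.7}$$

Let $h=(\beta/\omega)Hg$. Then $Bh=\beta e_{j+1}+\mathcal O(\rho)=Be_{j+1}+\mathcal O(\rho)$. By (7.6) and (4.1),

$$h=e_{j+1}+\mathcal O(\rho\,\theta^{-j})=e_{j+1}+\mathcal O(\eta^{3/2}).$$

For $l>j+1$, we have $e_l^TBh=\mathcal O(\rho)$. The symmetry of $B$ and (7.7) also give $e_l^TBh=\beta\,e_l^Th+\mathcal O(\rho)$. Hence $e_l^Th=\mathcal O(\rho)$. Normalizing $h$ proves (a).

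(b) Here $(s_i,y_i)$ has type $i$. Define $p_1=s_1/\sqrt{s_1^Ty_1}$ and $p_i=P_i^Tp_{i-1}$ for $i\ge2$. By (2.1), $H^{(i)}\succeq p_ip_i^T$. We show that

$$p_i=t_i\big(e_i+\mathcal O(\eta)\big),\qquad|t_i|\asymp\eta^{-i}.$$

For $i=1$, this follows from (4.2) and (7.4). For $i\ge2$, we have $p_i=p_{i-1}+t_is_i$ with $t_i=-y_i^Tp_{i-1}/s_i^Ty_i$. By (7.4) and the induction hypothesis,

$$y_i^Tp_{i-1}=t_{i-1}\big(\eta+\mathcal O(\eta^{3/2})\big).$$

Thus $|t_i|\asymp|t_{i-1}|/\eta$, and $p_i$ has the stated form. Finally, $\|H\|\ge\|p_m\|^2\ge c\,\eta^{-2m}=c\,\theta^{-m}$. ∎
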